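\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\usepackage{eucal}
\usepackage{hyperref}

\DeclareMathOperator{\Ldim}{Ldim}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\SC}{SC}
\DeclareMathOperator{\CD}{C}
\newcommand{\LC}{\operatorname{LC}^{EQ}}
\newcommand{\mc}{\mathcal}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exam}[thm]{Example}
\numberwithin{equation}{section}

\title{Sharp Bounds in Equivalence Query Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We bound the number of equivalence queries needed to learn a concept class in terms of its Littlestone dimension $d$, consistency dimension $c$ and strong consistency dimension $k$. One theorem strengthens both the bound $c^d$ of Chase and Freitag and the bound $O(dk\log k)$ of Hanneke, Livni and Moran. For proper queries it gives $O(k+k\log(c^d/k))$, and in particular $O(dk\log c)$; we show that this is optimal in a wide range of the three parameters.

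We also determine the worst case in terms of $d$ and $k$ alone, where the best known lower bound was $\Omega(dk)$. It is $(1+o(1))(d-1)k\ln k$ as $k\to\infty$, uniformly in $d\geq 2$. The same asymptotic formula holds for proper queries when $d/\ln k\to\infty$.
\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a set and let $\mc C\subseteq\mc H\subseteq\mc P(X)$ be nonempty. In learning with \emph{equivalence queries} \cite{Angluin}, a teacher holds an unknown target from the concept class $\mc C$, and a deterministic learner proposes members of the hypothesis class $\mc H$ until it proposes the target. Each wrong proposal is answered with a \emph{counterexample}, a point of the teacher's choosing at which proposal and target differ. The \emph{learning complexity} $\LC(\mc C,\mc H)$ is the least number of queries, counting the last, that some learner can guarantee. When $\mc H=\mc C$ the queries are called \emph{proper}.

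Three invariants govern this number: the Littlestone dimension $d$ of $\mc C$, and the consistency dimension $c$ and strong consistency dimension $k$ of $\mc C$ with respect to $\mc H$.\footnote{Apart from a convention about the value $1$, strong consistency dimension is the \emph{dual Helly number} of \cite{BHMZ,HLM}. Definitions are given in section \ref{upper}.} One always has $c\leq k$, and $k$ may be as large as $c^d$. Littlestone \cite{Littlestone} showed that $d+1$ queries are necessary. Balc\'azar, Castro, Guijarro and Simon \cite{BCGS} showed that $k$ queries are necessary, and gave the upper bound $\lceil k\ln|\mc C|\rceil$ for finite classes. Chase and Freitag \cite[Theorem 2.6]{CF} removed the dependence on $|\mc C|$ by proving $\LC(\mc C,\mc H)\leq c^d$ for $c\geq2$. Hanneke, Livni and Moran \cite[Theorem 1 and Section 2.4]{HLM} then proved $\LC(\mc C,\mc H)=O(dk\log k)$, and recorded that some classes need $\Omega(dk)$ queries \cite[Remark 2]{HLM}. To our knowledge these have remained the best bounds. The recent optimal bound of Z.~Chase and Mehalel \cite{CM} concerns a different quantity, the expected number of mistakes of a randomized proper learner over a given number of rounds.

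In section \ref{upper} we prove an upper bound, Theorem \ref{main}, which uses both kinds of consistency dimension at once. For proper queries it never exceeds $c^d$, and it gives
\begin{equation}\label{introproper}
\LC(\mc C,\mc C)\leq \frac{c}{c-1}\,k\left(1+\ln\frac{c^d}{k}\right).
\end{equation}
Thus the factor $\log k$ of \cite{HLM} can be replaced by $\log c$, and it disappears when $c$ is bounded. For an arbitrary hypothesis class the same theorem gives
\begin{equation}\label{introgeneral}
\LC(\mc C,\mc H)\leq (k+2)\bigl(1+(d-1)\ln k\bigr).
\end{equation}

The second bound has the same order as that of \cite{HLM}, and in section \ref{codes} we show that neither its order nor its leading constant can be improved. For all large $k$ and every $d\geq2$, Theorem \ref{sharp} gives classes which need
\[
(d-1)\,k\,(\ln k-7\ln\ln k)
\]
queries. This closes the gap between $\Omega(dk)$ and $O(dk\log k)$. The examples come from codes whose words have few coordinates in common, but which meet every large combinatorial box.

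In section \ref{proper} we return to proper queries. In \ref{toproper} we arrange copies of a code along a tree, and find that \eqref{introgeneral} remains asymptotically sharp for $\mc H=\mc C$ once $d$ is large compared to $\ln k$. In \ref{lowering} we show that the bound $c^d$ is attained exactly for every $c\geq3$, and that \eqref{introproper} is optimal up to an absolute constant whenever $c\geq3$ and $d\geq\log_ck+\ln c$. An example shows that \eqref{introproper} does not extend to arbitrary hypothesis classes. We do not determine the proper worst case when $d$ is much smaller than $\log k$.

\section{A combined upper bound for EQ-learning}\label{upper}

We use the notation of \cite{CF}. Subsets of $X$ are identified with their characteristic functions, and $[n]=\{1,\dots,n\}$. For $\mc V\subseteq\mc P(X)$, $x\in X$ and $j\in\{0,1\}$, call
\[
\mc V^{(x,j)}=\{A\in\mc V\mid A(x)=j\}
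\]
the \emph{$j$-side} of $\mc V$ at $x$. The \emph{Littlestone dimension} is defined recursively. The empty class has dimension $-1$, and every other class has dimension at least $0$. For $n\geq0$, we have $\Ldim(\mc V)\geq n+1$ if and only if both sides of $\mc V$ at some point have dimension at least $n$. The dimension is monotone under inclusion. We will use its definition in the following form.

\begin{fact}\label{side}
For $n\geq0$, we have $\Ldim(\mc V)\leq n$ if and only if at every point some side of $\mc V$ has Littlestone dimension at most $n-1$.
\end{fact}

\begin{defn}[\cite{BCGS,CF}]
A partial function $A$ from $X$ to $\{0,1\}$ is \emph{$n$-consistent} with $\mc C$ if each restriction of $A$ to at most $n$ points extends to a member of $\mc C$. The \emph{consistency dimension} $\CD(\mc C,\mc H)$ is the least $n\geq1$ such that $\mc H$ contains all total functions $n$-consistent with $\mc C$. The \emph{strong consistency dimension} $\SC(\mc C,\mc H)$ is the least $n\geq1$ such that all partial functions $n$-consistent with $\mc C$ extend to members of $\mc H$. Either is $\infty$ if there is no such $n$.
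\end{defn}

When $\mc H=\mc C$ we write $\CD(\mc C)$, $\SC(\mc C)$ and $\LC(\mc C)$.

\subsection{Learning through an intermediate class}

We place a third class $\mc D$ between $\mc C$ and $\mc H$. The consistency dimension $\CD(\mc C,\mc D)$ will control the cost of cutting $\mc C$ into pieces, each represented by a member of $\mc D$. The strong consistency dimension $\SC(\mc D,\mc H)$ will control the cost of merging the representatives into one query.

Throughout this subsection, $\mc C\subseteq\mc D$, $\Ldim(\mc C)<\infty$, and $c\geq2$ is an integer with $\CD(\mc C,\mc D)\leq c$.

\begin{defn}
The \emph{weight} of a nonempty class $\mc V\subseteq\mc C$ is $w(\mc V)=c^{\Ldim(\mc V)}$, and $w(\emptyset)=0$. A \emph{center} of a nonempty class $\mc V\subseteq\mc C$ is a set $B\in\mc D$ such that
\begin{equation}\label{center}
w\bigl(\mc V^{(x,1-B(x))}\bigr)\leq w(\mc V)/c\qquad\text{for all }x\in X.
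\end{equation}
\end{defn}

The next lemma isolates the splitting step in the proof of \cite[Theorem 2.6]{CF}.

\begin{lem}\label{split}
Every $\mc V\subseteq\mc C$ is the union of a finite list of classes which have centers and whose weights sum to at most $w(\mc V)$.
\end{lem}

\begin{proof}
Use induction on $\Ldim(\mc V)$, taking the empty list for the empty class. If $\mc V$ is nonempty, Fact \ref{side} gives a set $B\subseteq X$ satisfying \eqref{center}. If $B\in\mc D$, then $\mc V$ itself has a center.

Otherwise $B$ is not $c$-consistent with $\mc C$. So there is $Y\subseteq X$ with $|Y|\leq c$ such that every concept differs from $B$ somewhere on $Y$, and hence
\[
\mc V=\bigcup_{x\in Y}\mc V^{(x,1-B(x))}.
\]
Each of these at most $c$ classes has weight at most $w(\mc V)/c$, and so has smaller dimension. Apply the inductive hypothesis to each and concatenate the lists.
\end{proof}

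Our learner takes a weighted vote among the centers. Extending a partial hypothesis obtained from a nearly unanimous vote is the method of \cite{BCGS}. Running such a vote over a weighted list of subclasses is due to \cite{HLM}, and a related scheme of splitting and aggregating appears in \cite{CM}. The gain here comes from separating the two costs: each subclass is split before the vote into at most $c$ parts, and the weights are chosen so that splitting never increases their sum.

For real $\kappa\geq1$, put
\[
g_\kappa(t)=\begin{cases} t & 0\leq t\leq\kappa,\\ \kappa\bigl(1+\ln(t/\kappa)\bigr) & t\geq\kappa.\end{cases}
\]
The derivative of $g_\kappa$ is $\min\{1,\kappa/t\}$. In particular $g_\kappa$ is increasing and concave, and $g_\kappa(t)\leq t$.

\begin{thm}\label{main}
Let $\mc C\subseteq\mc D\subseteq\mc H$, and let $c,k\geq2$ and $d\geq0$ be integers with
\[
\Ldim(\mc C)\leq d,\qquad \CD(\mc C,\mc D)\leq c,\qquad \SC(\mc D,\mc H)\leq k.
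\]
Then $\LC(\mc C,\mc H)\leq g_\kappa(c^d)\leq c^d$, where $\kappa=ck/(c-1)$. In particular, if $k\leq c^d$, then
\[
\LC(\mc C,\mc H)\leq\frac{c}{c-1}\,k\left(1+\ln\frac{c^d}{k}\right).
\]
\end{thm}

\begin{proof}
The learner keeps a list $\mc V_1,\dots,\mc V_n$ of subclasses of $\mc C$, with centers $B_1,\dots,B_n$, whose union contains the target. The total weight $W$ of the list is therefore a positive integer. The first list is obtained by applying Lemma \ref{split} to $\mc C$, and has $W\leq c^d$.

To choose a query, let
\[
W(x,j)=\sum_{i\,:\,B_i(x)\neq j}w(\mc V_i).
\]
Define a partial function $A$ by setting $A(x)=j$ when $W(x,j)<W/k$. At most one $j$ qualifies, since $W(x,0)+W(x,1)=W$ and $k\geq2$. If $Y\subseteq\dom(A)$ has at most $k$ points, then the classes whose centers differ from $A$ somewhere on $Y$ have total weight less than $W$. So some $B_i$ agrees with $A$ on $Y$. Thus $A$ is $k$-consistent with $\mc D$, and it extends to some $B\in\mc H$. The learner submits $B$.

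Suppose that the teacher returns $x$, so that the target has value $j=1-B(x)$ at $x$. Then $A(x)$ is undefined or equal to $1-j$, and so $W(x,j)\geq W/k$. For each $i$ with $B_i(x)\neq j$, the learner replaces $\mc V_i$ by the list which Lemma \ref{split} gives for $\mc V_i^{(x,j)}$. The other classes are kept. The new list still covers the target, and by \eqref{center} its total weight $W'$ satisfies
\[
W-W'\geq\left(1-\frac1c\right)W(x,j)\geq\frac W\kappa.
\]
Since weights are integers, also $W-W'\geq1$. By concavity,
\[
g_\kappa(W)-g_\kappa(W')\geq(W-W')\min\{1,\kappa/W\}\geq1.
\]

So $g_\kappa(W)$ starts at no more than $g_\kappa(c^d)$, falls by at least $1$ with each counterexample, and is at least $g_\kappa(1)=1$ whenever a query is made. Hence at most $g_\kappa(c^d)$ queries are made. The last assertion holds because $\kappa\geq k$, which gives $g_\kappa(t)\leq\kappa(1+\ln(t/k))$ for all $t\geq k$.
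\end{proof}

\subsection{Choosing the intermediate class}

The simplest choice is $\mc D=\mc C$.

\begin{cor}\label{propercor}
Suppose $\Ldim(\mc C)=d<\infty$ and $2\leq\CD(\mc C)=c<\infty$, and let $k=\SC(\mc C)$. Then \eqref{introproper} holds. In particular, $\LC(\mc C)=O(dk\log c)$.
\end{cor}

\begin{proof}
We have $c\leq k\leq\LC(\mc C)\leq c^d$ by \cite[Theorems 2.6 and 2.20]{CF}. Apply Theorem \ref{main} with $\mc C=\mc D=\mc H$.
\end{proof}

The bound of Theorem \ref{main} also applies to many improper problems. Taking $\mc D=\mc H$, it holds whenever $\CD(\mc C,\mc H)\leq c$ and $\SC(\mc H)\leq k$. It also holds whenever $\SC(\mc C,\mc H)\leq k$ and $\mc C$ has \emph{consistency threshold} at most $c$, meaning that every total function $c$-consistent with $\mc C$ is $n$-consistent with $\mc C$ for all $n$ \cite[Proposition 2.12]{CF}. In that case let $\mc D$ be the class of these total functions. It has the same finite restrictions as $\mc C$, so $\SC(\mc D,\mc H)\leq k$.

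With no further assumption, one can always take $c=k$.

\begin{cor}\label{generalcor}
Let $d\geq1$ and $k\geq2$. If $\Ldim(\mc C)\leq d$ and $\SC(\mc C,\mc H)\leq k$, then
\[
\LC(\mc C,\mc H)\leq(k+2)\bigl(1+(d-1)\ln k\bigr).
\]
\end{cor}

\begin{proof}
Let $\mc D$ consist of all total functions $k$-consistent with $\mc C$. Then $\mc C\subseteq\mc D\subseteq\mc H$ and $\CD(\mc C,\mc D)\leq k$. The classes $\mc C$ and $\mc D$ have the same restrictions to sets of size at most $k$, so $\SC(\mc D,\mc H)\leq k$. Apply Theorem \ref{main} with $c=k$, and note that $k^2/(k-1)\leq k+2$.
\end{proof}

\section{Codes and lower bounds for EQ-learning}\label{codes}

All classes constructed from now on are on finite sets. Say that the teacher \emph{survives $n$ rounds} if it has a strategy which answers any $n$ successive queries with counterexamples, all of them correct for one concept in $\mc C$. Since finite games are determined, this is equivalent to $\LC(\mc C,\mc H)\geq n+1$.

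\subsection{From codes to concept classes}

\begin{defn}
Let $1\leq b\leq m$ and $1\leq r<k$. A set $G\subseteq[k]^m$ is a \emph{$(b,r)$-code} if:
\begin{enumerate}
\item any two distinct words of $G$ agree in fewer than $b$ coordinates;
\item for all $T_1,\dots,T_m\subseteq[k]$ of size at most $r$, some $u\in G$ has $u_i\notin T_i$ for every $i$.
\end{enumerate}
\end{defn}

The first condition bounds the Littlestone dimension. The second, which makes $G$ a hitting set for a family of combinatorial rectangles (compare \cite{LLSZ}), supplies a strategy for the teacher.

\begin{prop}\label{codeclass}
Let $G\subseteq[k]^m$ be a $(b,r)$-code. On $X=[m]\times[k]$, let
\[
A_u=\{(i,u_i)\mid i\in[m]\},\qquad \mc C=\{A_u\mid u\in G\},\qquad \mc H=\{A_u\mid u\in[k]^m\}.
\]
Then $\Ldim(\mc C)\leq b$, $\SC(\mc C,\mc H)\leq k$ and $\LC(\mc C,\mc H)\geq mr+1$.
\end{prop}

\begin{proof}
For $Y\subseteq X$ with $|Y|\leq b$, let $\mc C_Y$ be the class of concepts containing $Y$. We show that $\Ldim(\mc C_Y)\leq b-|Y|$ by downward induction on $|Y|$. If $|Y|=b$, then $\mc C_Y$ has at most one member. If $|Y|<b$, then the $0$-side of $\mc C_Y$ at a point of $Y$ is empty, and its $1$-side at any other point $x$ is $\mc C_{Y\cup\{x\}}$, so Fact \ref{side} applies. The case $Y=\emptyset$ gives $\Ldim(\mc C)\leq b$.

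Call $\{i\}\times[k]$ the $i$th row. Every concept has exactly one point in each row, and $k\geq2$. So a partial function $k$-consistent with $\mc C$ takes the value $1$ at most once in each row, and does not take the value $0$ on a whole row. It therefore extends to some $A_u\in\mc H$.

Finally, the teacher devotes $r$ rounds to each row. In a round devoted to row $i$, it answers the query $A_v$ with the negative counterexample $(i,v_i)$. After $mr$ rounds at most $r$ points of each row have been returned, and by condition (2) some concept omits all of them.
\end{proof}

\begin{exam}\label{full}
The whole of $[k]^d$ is a $(d,k-1)$-code, and for it $\mc C=\mc H$. This is the familiar product of $d$ classes of singletons. It has $\Ldim(\mc C)\leq d$, $\SC(\mc C)\leq k$ and $\LC(\mc C)\geq d(k-1)+1$.
\end{exam}

\subsection{Obtaining long codes}

To improve on Example \ref{full} we need $m$ to be much larger than $b$. We use random selection with deletion, as in the Gilbert--Varshamov bound. The logarithm arises from the same coupon collector effect as in the lower bounds for $\varepsilon$-nets \cite{KPW} and for proper PAC learning \cite{BHMZ}.

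\begin{lem}\label{existence}
Let $2\leq b\leq m$ and $1\leq r<k$. If
\begin{equation}\label{condition}
k^{b-1}\left(1-\frac rk\right)^{m+b}\geq4m\binom mb,
\end{equation}
then $[k]^m$ contains a $(b,r)$-code.
\end{lem}

\begin{proof}
Put
\[
p=\left(1-\frac rk\right)^m,\qquad\theta=\binom mb(k-r)^{-b},\qquad N=\left\lceil\frac1{2\theta}\right\rceil.
\]
Then \eqref{condition} says that $p/(4\theta)\geq km$. Draw $N$ words from $[k]^m$ in succession, uniformly and independently. Keep a word if it agrees with each previously drawn word in fewer than $b$ coordinates. The set $G$ of kept words satisfies (1).

Fix a box $R=R_1\times\dots\times R_m\subseteq[k]^m$ with all $|R_i|=k-r$. Whatever the earlier draws were, the next word lies in $R$ with probability $p$. Conditioned on this it is uniform on $R$, so it agrees with a given earlier word in at least $b$ coordinates with probability at most $\theta$. Since $(N-1)\theta<1/2$, each word lies in $R$ and is kept with probability at least $p/2$, given the earlier draws. Hence
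\[
\Pr(G\cap R=\emptyset)\leq(1-p/2)^N\leq e^{-p/(4\theta)}\leq e^{-km}.
\]
There are at most $2^{km}$ such boxes, so with positive probability $G$ meets them all. This implies (2).
\end{proof}

Let $F(d,k)$ be the maximum of $\LC(\mc C,\mc H)$ over all pairs, finite or infinite, with $\Ldim(\mc C)\leq d$ and $\SC(\mc C,\mc H)\leq k$.

\begin{thm}\label{sharp}
There is an absolute constant $k_0$ such that, for all $k\geq k_0$ and all $d\geq2$,
\[
(d-1)\,k\,(\ln k-7\ln\ln k)\leq F(d,k)\leq(k+2)\bigl(1+(d-1)\ln k\bigr).
\]
In particular, $F(d,k)=(1+o(1))(d-1)k\ln k$ as $k\to\infty$, uniformly in $d\geq2$.
\end{thm}

\begin{proof}
The upper bound is Corollary \ref{generalcor}. For the lower bound, put $L=\ln k$ and
\[
r=\lfloor k/L\rfloor,\qquad s=\lfloor(L-1)(L-6\ln L-6)\rfloor,\qquad m=(d-1)s.
\]
The numbers $r$ and $s$ depend only on $k$, and $rs=k(L-6\ln L-O(1))$. Choose $k_0$ so that $k\geq k_0$ implies
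\[
L\geq3,\qquad1\leq r<k,\qquad2\leq s\leq L^2,\qquad rs\geq k(L-7\ln L).
\]
Then $d\leq m\leq dL^2$. We check \eqref{condition} with $b=d$.

We have $\binom md\leq(em/d)^d\leq(3L^2)^d$ and $4m\leq4dL^2\leq(3L)^d$. Since $d\leq2(d-1)$ and $2\ln9<5$, the logarithm of the right side of \eqref{condition} is at most
\[
d\ln(9L^3)\leq(d-1)(6\ln L+5).
\]
On the other hand, $\ln(1-r/k)\geq\ln(1-1/L)\geq-1/(L-1)$, and $d/(L-1)\leq d-1$. So the logarithm of the left side is at least
\[
(d-1)L-\frac{m+d}{L-1}\geq(d-1)\left(L-\frac s{L-1}-1\right)\geq(d-1)(6\ln L+5).
\]
Thus $[k]^m$ contains a $(d,r)$-code, and Proposition \ref{codeclass} gives $F(d,k)>mr=(d-1)rs$.
\end{proof}

Using Example \ref{full} for $k<k_0$, we obtain $F(d,k)=\Theta(dk\log k)$ for all $d,k\geq2$. The restriction on $d$ is needed: the same example and the bound $c^d$ give $F(1,k)=k$ for $k\geq2$.

The construction also shows that a second bound of Hanneke, Livni and Moran is tight. They give an online learner which predicts with a finitely supported distribution on $\mc C$, and whose probability of error exceeds $\varepsilon$ in only $O(\frac d\varepsilon\log\frac1\varepsilon)$ rounds of any sequence consistent with $\mc C$ \cite[Theorem 4]{HLM}. In Proposition \ref{codeclass}, for any distribution on $\mc C$, each row has a point lying in the random concept with probability at least $1/k$. The teacher can present such points as negative examples for $mr$ rounds. Taking $k=\lceil1/\varepsilon\rceil-1$ shows that their bound has the optimal order as $\varepsilon\to0$, for every $d\geq2$.

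\section{Lower bounds for proper queries}\label{proper}

Proposition \ref{codeclass} keeps the strong consistency dimension small by admitting every word of $[k]^m$ as a hypothesis. To get a proper example we must admit these words as concepts too, which raises the Littlestone dimension from at most $b$ to $m$. We will iterate the code in such a way that this price is paid only once.

\subsection{From improper to proper queries}\label{toproper}

\begin{prop}\label{tree}
Let $k\geq3$ and $h\geq1$, and let $G\subseteq[k]^m$ be a $(b,r)$-code. Then there is a finite class $\mc C$ with
\[
\SC(\mc C)\leq k,\qquad\LC(\mc C)\geq hmr+1,\qquad\Ldim(\mc C)\leq m+1+h(b+1).
\]
\end{prop}

\begin{proof}
We consider finite sequences whose terms are words in $[k]^m$, and write $\sigma\preceq\tau$ if $\sigma$ is an initial segment of $\tau$. Let $I$ be the set of sequences of length less than $h$ with all terms in $G$, including the empty sequence. Let $T$ consist of the empty sequence and all $\sigma u$ with $\sigma\in I$ and $u\in[k]^m$. So $T$ is a tree in which every word may label a step, but only words of $G$ lead to further steps.

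Let $X=I\times[m]\times[k]$. We say that $(\sigma,i,a)$ is a point \emph{over $\sigma$}, and call $\{\sigma\}\times\{i\}\times[k]$ a \emph{row} over $\sigma$. For $\tau\in T$, let
\[
B_\tau=\{(\sigma,i,a)\in X\mid\sigma u\preceq\tau\text{ for some }u\in[k]^m\text{ with }u_i\neq a\},
\]
and let $\mc C=\{B_\tau\mid\tau\in T\}$. If $\sigma$ is a proper initial segment of $\tau$, then $B_\tau$ omits exactly one point of each row over $\sigma$. Otherwise it contains no point over $\sigma$.

For $\sigma\in T$ put $\mc C_\sigma=\{B_\tau\mid\sigma\preceq\tau\}$. We will use the following observation:
\begin{equation}\label{constant}
\text{if $\sigma\not\preceq\rho$, then all members of $\mc C_\sigma$ agree on the points over $\rho$.}
\end{equation}
Indeed, if $\rho$ is a proper initial segment of $\sigma$, the values are determined by the next term of $\sigma$. If $\rho$ and $\sigma$ are incomparable, the values are $0$.

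\medskip
\emph{Strong consistency dimension.} Let $A$ be a partial function $k$-consistent with $\mc C$. If $A$ never takes the value $1$, it extends to $B_\emptyset=\emptyset$. Otherwise choose a point $x_0$ with $A(x_0)=1$, over a sequence $\sigma$ of the greatest possible length.

Consider the $i$th row over $\sigma$. No concept contains the whole row, so $A$ does not take the value $1$ at all $k$ of its points. A concept containing $x_0$ omits only one point of the row, so by $3$-consistency $A$ takes the value $0$ at most once there. Hence there is $u_i\in[k]$ such that $A$ does not take the value $1$ at $(\sigma,i,u_i)$, and does not take the value $0$ elsewhere in the row. Let $u=(u_1,\dots,u_m)$.

We claim that $B_{\sigma u}$ extends $A$. Let $x\in\dom(A)$ be a point over $\rho$. If $\rho=\sigma$, the two agree at $x$ by the choice of $u$. If $\rho$ properly extends $\sigma$, then $B_{\sigma u}(x)=0$, and $A(x)=0$ by the choice of $\sigma$. If $\sigma\not\preceq\rho$, take a concept agreeing with $A$ on $\{x_0,x\}$. It contains $x_0$, so it lies in $\mc C_\sigma$, and by \eqref{constant} it agrees with $B_{\sigma u}$ at $x$. This proves the claim.

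\medskip
\emph{Learning complexity.} The teacher plays $h$ stages of $mr$ rounds each. It keeps a current sequence $\sigma$, initially empty. During a stage it devotes $r$ rounds to each row over $\sigma$. Every query omits some point of the row in question, and the teacher returns such a point as a positive counterexample.

At the end of the stage, condition (2) gives $u\in G$ such that no point $(\sigma,i,u_i)$ has been returned. Every member of $\mc C_{\sigma u}$ then contains all the points returned in this stage, and the teacher replaces $\sigma$ by $\sigma u$. After $h$ stages it has reached some $\tau\in G^h\subseteq T$, and all $hmr$ counterexamples are correct for $B_\tau$.

\medskip
\emph{Littlestone dimension.} For sequences $\sigma$ of length at most $h$ with terms in $G$, we show by downward induction on the length $|\sigma|$ that
\[
\Ldim(\mc C_\sigma)\leq m+1+(h-|\sigma|)(b+1).
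\]
If $|\sigma|=h$, then $\mc C_\sigma$ has one member. So let $\sigma\in I$ and put $n=m+1+(h-|\sigma|-1)(b+1)$. We have
\[
\mc C_\sigma=\mc E\cup\bigcup_{u\in G}\mc C_{\sigma u},\qquad\text{where }\mc E=\{B_\sigma\}\cup\{B_{\sigma u}\mid u\in[k]^m\}.
\]
By induction $\Ldim(\mc C_{\sigma u})\leq n$ for $u\in G$. Up to complementation and points on which it is constant, $\mc E\setminus\{B_\sigma\}$ is the class of Example \ref{full} with $d=m$, so it has dimension at most $m$. At any point one side of $\mc E$ omits $B_\sigma$, and hence $\Ldim(\mc E)\leq m+1\leq n$.

For a set $Y$ of at most $b$ points over $\sigma$, let $\mc V_Y$ consist of the members of $\mc C_\sigma$ disjoint from $Y$. We prove
\[
\Ldim(\mc V_Y)\leq n+1+b-|Y|
\]
by downward induction on $|Y|$; the case $Y=\emptyset$ is the required bound. By Fact \ref{side}, it suffices to find at each point $x$ a side of $\mc V_Y$ of dimension at most $n+b-|Y|$. Let $x$ be over $\rho$.
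\begin{itemize}
\item If $\sigma\not\preceq\rho$, one side is empty by \eqref{constant}.
\item If $\rho$ properly extends $\sigma$, then $\sigma u\preceq\rho$ for some $u\in G$, and the $1$-side is contained in $\mc C_{\sigma u}$.
\item If $\rho=\sigma$ and $|Y|<b$, then either $x\in Y$ and the $1$-side is empty, or $x\notin Y$ and the $0$-side is $\mc V_{Y\cup\{x\}}$.
\item If $\rho=\sigma$ and $|Y|=b$, then by condition (1) at most one $u\in G$ has $B_{\sigma u}$ disjoint from $Y$. So $\mc V_Y\subseteq\mc E\cup\mc C_{\sigma u}$ for a single $u\in G$. All members of $\mc C_{\sigma u}$ agree at $x$, so one side is contained in $\mc E$.
\end{itemize}
In each case the side named has dimension at most $n+b-|Y|$.
\end{proof}

\begin{thm}\label{properlower}
\leavevmode
\begin{description}
\item[(i)] For all $d\geq1$ and $k\geq2$ there is a finite class $\mc C$ with $\Ldim(\mc C)\leq d$, $\SC(\mc C)\leq k$ and
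\[
\LC(\mc C)\geq\tfrac1{180}\,dk\min\{d,\ln k\}.
\]
\item[(ii)] For every $\varepsilon>0$ there is $N$ such that, whenever $k\geq N$ and $d\geq N\ln k$, there is a finite class $\mc C$ with $\Ldim(\mc C)\leq d$, $\SC(\mc C)\leq k$ and
\[
\LC(\mc C)\geq(1-\varepsilon)\,dk\ln k.
\]
\end{description}
\end{thm}

\begin{proof}
(i) Let $\mu=\min\{d,\log_2k\}$. It suffices to force $dk\mu/180$ queries. If $\mu<10$, the class of Example \ref{full} does so, since it needs at least $dk/2$. If $\mu\geq10$, put
\[
b=2,\qquad m=\lfloor\mu/5\rfloor\geq2,\qquad r=\lfloor k/2\rfloor,\qquad h=\lfloor(d-m-1)/3\rfloor.
\]
Since $k\geq2^{5m}$, the left side of \eqref{condition} is at least $2^{4m-2}$. The right side is at most $2m^3\leq2^{2m+1}\leq2^{4m-2}$. So $[k]^m$ contains a $(2,r)$-code. Moreover $m\geq\mu/10$, $r\geq k/3$, and $h\geq(4d/5-3)/3\geq d/6$. Proposition \ref{tree} gives a class of dimension at most $m+1+3h\leq d$ which needs more than $hmr\geq dk\mu/180$ queries.

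(ii) Fix $b\geq3$ so large that $\gamma=\frac{(b-1)(b-2)}{b(b+1)}$ exceeds $1-\varepsilon$, and put
\[
m=\lfloor(b-1)(b-2)\ln k\rfloor,\qquad r=\lfloor k/b\rfloor,\qquad h=\left\lfloor\frac{d-m-1}{b+1}\right\rfloor.
\]
We have $1-r/k\geq1-1/b\geq e^{-1/(b-1)}$. So the left side of \eqref{condition} is at least
\[
k^{b-1}\cdot k^{-(b-2)}\cdot(1-1/b)^b\geq k/4,
\]
while the right side is at most $4m^{b+1}$, which is polylogarithmic in $k$. Thus $[k]^m$ contains a $(b,r)$-code for all large $k$. As $k$ and $d/\ln k$ tend to infinity, $hmr/(dk\ln k)$ tends to $\gamma$. Proposition \ref{tree} now gives the result for $N$ large enough.
\end{proof}

Together with Corollary \ref{generalcor}, this shows that the worst case for proper queries is $(1+o(1))dk\ln k$ when $k$ and $d/\ln k$ tend to infinity.

\subsection{Separating the two consistency dimensions}\label{lowering}

To test \eqref{introproper} we need classes in which $c$ is much smaller than $k$. We place copies of a given class at the leaves of a $c$-ary tree. The tree is that of \cite[Example 2.15]{CF}, with one extra point at each internal node. These points bring the consistency dimension down from $c+1$ to $c$ at no cost in Littlestone dimension.

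\begin{lem}\label{copies}
Let $c\geq3$ and $M\geq1$, and let $\mc C$ be a class on a finite set $X$ with $\SC(\mc C)\leq c$. Then there is a finite class $\mc C'$ with
\begin{gather*}
\CD(\mc C')\leq c,\qquad\SC(\mc C')\leq Mc,\\
\Ldim(\mc C')\leq\Ldim(\mc C)+\lceil\log_cM\rceil,\qquad\LC(\mc C')\geq M\cdot\LC(\mc C).
\end{gather*}
\end{lem}

\begin{proof}
Take a rooted tree with $M$ leaves, all at depth $\lceil\log_cM\rceil$, in which each node has at most $c$ children. Designate one child $v'$ of each internal node $v$. The new base set has a point $p_v$ for each node $v$, a point $q_v$ for each internal node $v$, and a block $X_t=\{t\}\times X\times\{0,1\}$ for each leaf $t$. For a leaf $t$ and $A\in\mc C$, let $B_{t,A}$ consist of:
\begin{itemize}
\item the points $p_v$ with $v$ on the path from the root to $t$, endpoints included;
\item the points $q_v$ such that $v$ is on this path and $v'$ is not;
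\item the points $(t,x,A(x))$ for $x\in X$.
\end{itemize}
Let $\mc C'$ be the class of all $B_{t,A}$, and let $\mc C'_v$ consist of those which contain $p_v$. For a leaf $t$, the members of $\mc C'_t$ agree outside $X_t$.

\medskip
\emph{Consistency dimension.} Let $B$ be a total function $c$-consistent with $\mc C'$. It contains $p_v$ when $v$ is the root. Suppose it contains $p_v$ for an internal node $v$. By $3$-consistency it contains $p_{v'}$ or $q_v$. In the second case, $c$-consistency shows that it contains $p_w$ for one of the at most $c-1$ other children $w$ of $v$. Descending, we find a leaf $t$ with $p_t\in B$.

By $2$-consistency, $B$ agrees with the members of $\mc C'_t$ outside $X_t$. By $3$-consistency, for each $x\in X$ it contains exactly one of $(t,x,0)$ and $(t,x,1)$; call that point $(t,x,A(x))$. Any set of at most $c$ of these points lies in a member of $\mc C'$, so $A$ is $c$-consistent with $\mc C$. Hence $A\in\mc C$ and $B=B_{t,A}$.

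\medskip
\emph{Strong consistency dimension.} Let $B$ be a partial function with no extension in $\mc C'$. It suffices to find, for each leaf $t$, a restriction of $B$ to at most $c$ points with no extension in $\mc C'_t$. If $B$ differs from the members of $\mc C'_t$ outside $X_t$, one point suffices. If $B$ takes equal values at some pair $(t,x,0)$, $(t,x,1)$, two points suffice. Otherwise, define a partial function $A$ on $X$ by setting $A(x)=j$ when $B(t,x,j)=1$ or $B(t,x,1-j)=0$. Then $A$ has no extension in $\mc C$, so neither does some restriction of $A$ to at most $c$ points. Each of these values of $A$ is forced by a single value of $B$, which gives the restriction we want.

\medskip
\emph{Littlestone dimension.} For a leaf $t$, the class $\mc C'_t$ is obtained from $\mc C$ by adding complemented copies of points and constant points, so it has dimension $\Ldim(\mc C)$. Let $v$ be an internal node. The $0$-side of $\mc C'_v$ at $q_v$ is $\mc C'_{v'}$. At a point associated with a node in the subtree rooted at a child $w$ of $v$, the $1$-side is contained in $\mc C'_w$. At every other point one side is empty. By Fact \ref{side}, $\Ldim(\mc C'_v)\leq1+\max_w\Ldim(\mc C'_w)$, where $w$ ranges over the children of $v$. The bound follows by induction.

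\medskip
\emph{Learning complexity.} Let $n=\LC(\mc C)$. For each leaf $t$ the teacher runs a separate copy of a strategy surviving $n-1$ rounds on $\mc C$. To each of the first $n-1$ queries $B_{t,A}$ from $\mc C'_t$, it responds by passing $A$ to that strategy, receiving a point $x$, and returning $(t,x,A(x))$ as a negative counterexample. To any later query from $\mc C'_t$ it returns $p_t$ as a negative counterexample.

After $Mn-1$ rounds, some leaf $t$ has received at most $n-1$ queries. Let $A^*\in\mc C$ be consistent with the answers of its strategy. Then $B_{t,A^*}$ omits every point returned. So the teacher survives $Mn-1$ rounds.
\end{proof}

\begin{exam}\label{exact}
Let $c\geq3$ and $d\geq1$. Apply Lemma \ref{copies} with $M=c^{d-1}$ to the singletons of $[c]$, which form the class of Example \ref{full} with one row. The resulting class has $\Ldim(\mc C')\leq d$, $\CD(\mc C')\leq c$ and $\LC(\mc C')\geq c^d$. So the bound $c^d$ of \cite{CF} is attained exactly, and any improvement of it for $c\geq3$ must involve a further parameter.
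\end{exam}

Let $P(d,c,k)$ be the maximum of $\LC(\mc C)$ over all classes with $\Ldim(\mc C)\leq d$, $\CD(\mc C)\leq c$ and $\SC(\mc C)\leq k$.

\begin{thm}\label{three}
Let $3\leq c\leq k\leq c^d$, and put $\delta=d-\log_ck$. Then
\[
\tfrac1{720}\,k\bigl(1+\delta\min\{\delta,\ln c\}\bigr)\leq P(d,c,k)\leq\tfrac32\,k\,(1+\delta\ln c).
\]
In particular, $P(d,c,k)=\Theta\bigl(k+k\log(c^d/k)\bigr)$ whenever $d\geq\log_ck+\ln c$, and $P(d,c,k)=\Theta(dk\log c)$ whenever $d\geq2\ln k$. The implied constants are absolute.
\end{thm}

\begin{proof}
The upper bound is Theorem \ref{main}, since $\delta\ln c=\ln(c^d/k)$. For the lower bound, put
\[
M=\lfloor k/c\rfloor\geq\frac k{2c},\qquad d'=1+\lfloor\delta\rfloor=d+1-\lceil\log_ck\rceil.
\]
Then $d'+\lceil\log_cM\rceil\leq d$. Apply Lemma \ref{copies} to the class which Theorem \ref{properlower}(i) gives for the parameters $d'$ and $c$. We obtain
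\[
P(d,c,k)\geq\tfrac1{360}\,k\,d'\min\{d',\ln c\}.
\]
The product $d'\min\{d',\ln c\}$ is at least $1$ and at least $\delta\min\{\delta,\ln c\}$, so it is at least their average. This proves the lower bound.

The two bounds have the same order when $\delta\geq\ln c$. If $d\geq2\ln k$, then $\log_ck\leq\ln k\leq d/2$, and so $\delta\geq d/2\geq\ln c$.
\end{proof}

For each fixed $c\geq3$, Theorem \ref{three} determines the order of $P(d,c,k)$ throughout the range $c\leq k\leq c^d$. The next example shows that the gain from $\log k$ to $\log c$ is not available for all hypothesis classes. Thus the hypotheses of Theorem \ref{main} cannot be weakened to $\CD(\mc C,\mc H)\leq c$ and $\SC(\mc C,\mc H)\leq k$.

\begin{exam}
Let $k$ be large and let $d\geq\log_2k$. Let $\mc C_1$ be the class of Example \ref{exact} with $c=3$, and let $(\mc C_2,\mc H_2)$ be the pair constructed in Theorem \ref{sharp}, on disjoint sets $X_1$ and $X_2$. Put
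\begin{align*}
\mc C&=\{A_1\cup A_2\mid A_1\in\mc C_1,\ A_2\in\mc C_2\},\\
\mc H&=\{B\subseteq X_1\cup X_2\mid B\cap X_1\in\mc C_1\text{ or }B\cap X_2\in\mc H_2\}.
\end{align*}
Restricting to $X_1$ shows that $\CD(\mc C,\mc H)\leq3$, and restricting to $X_2$ shows that $\SC(\mc C,\mc H)\leq k$. By Fact \ref{side} and induction, the dimension of a product is at most the sum of the dimensions of its factors, so $\Ldim(\mc C)\leq2d$.

The teacher answers a query $B$ by its strategy on $X_1$ if $B\cap X_1\in\mc C_1$, and by its strategy on $X_2$ otherwise. Hence
\[
\LC(\mc C,\mc H)\geq\min\{3^d,\ \LC(\mc C_2,\mc H_2)\}.
\]
Since $3^d\geq k(3/2)^d=\Omega(kd^2)$, this is $\Omega(dk\log k)$, although the consistency dimension is at most $3$.
\end{exam}

Proper queries in small dimension remain open. When $d$ is much smaller than $\log k$, Theorem \ref{properlower} and Corollary \ref{generalcor} place the proper worst case between $\Omega(d^2k)$ and $O(dk\log k)$. We do not know whether $\LC(\mc C)=O(\SC(\mc C))$ holds for all classes of Littlestone dimension $2$. By Theorem \ref{sharp}, the corresponding statement for general hypothesis classes is false.

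\end{document}
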